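# The Price of Confidence in Panoramic Scene Delivery with Unknown Session Length: A Staircase of Regret Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that streams an interactive panoramic scene does not know when the user will leave. We study what this costs in the i.i.d. quality of experience (QoE) model of Steiger, Wu and Li, a mean-variance bandit with reward-dependent switching costs. Say that a session of length $T$ is in outage if its regret exceeds $T^\beta$. When $T$ is known, the worst-case outage probability can be driven to zero for every $\beta>2/3$. We show that when $T$ is unknown and there are at least two effective choices, it stays bounded away from zero for every $\beta<1$. Let $\beta_k$ solve $\beta^k=2(1-\beta)$. With two effective choices, the optimal asymptotic worst-case outage probability is exactly $1/(2k+1)$ for $\beta_k<\beta<\beta_{k+1}$. With $J\ge3$ effective choices and $k\ge 2J^2$, it is $(J-1)/(kJ+J-1)$ up to a relative error exponentially small in $k/J^2$. As $J\to\infty$, it converges to $\ln\beta/\ln(2-2\beta)$. For fixed $J$, the best regret exponent at confidence $1-\delta$ therefore has infinitely many plateaus, and equals $1-(1+o(1))\frac{J}{J-1}\delta\ln\frac1\delta$ as $\delta\to0$. The same results hold for the classical mean-variance and CVaR bandits with bounded rewards.**

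***Index Terms*—Interactive panoramic scene delivery, risk-averse multi-armed bandit, unknown horizon, high-probability regret.**

## I. Introduction

In wireless virtual reality, an edge server decides in every frame which portion of a panoramic scene to send and at what quality. The user wants a picture that is both good and steady. Steiger, Wu and Li [1] score a session by its total perceived quality, less the empirical variance of that quality and the number of visible quality changes. Their algorithm, LOBOS, does not use the session length $T$. They prove a regret bound of $\widetilde O(T^{2/3})$ on instances with restricted gaps, and note that their analysis gives no bound over all instances.

This leaves a basic question for an operator: *what can be promised to 95% of sessions, whatever the channel statistics and whenever the user leaves?*

The difficulty is that the variance is taken over the whole session. Two nearly tied options can have very different mean qualities, and a session that mixes them is worse than one that keeps either. Suppose the target regret is $T^\beta$.

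- A change of mind at time $t$ spoils sessions ending between about $t$ and $t^{1/\beta}$.
- A gap $\Delta$ cannot be detected before time $\Delta^{-2}$.
- That gap must be corrected by time $\Delta^{-1/(1-\beta)}$.

The number of spoiled periods that fit between detection and this deadline is

$$\kappa(\beta)\triangleq\frac{\ln(2-2\beta)}{\ln\beta},\tag{1}$$

independently of $\Delta$. A server can thus spread its corrections over only a bounded number of periods. We turn this observation into sharp bounds.

### A. Related Work

*1) Interactive Panoramic Scene Delivery:* Bandit algorithms that exploit separate feedback on viewport coverage and transmission success appear in [4], [5]. The consistency terms that we study were introduced to this setting in [1]. These works bound expected regret.

*2) Risk-Averse Bandits:* Sani et al. [2] introduced the mean-variance bandit and identified the cost of mixing arms. They showed that their confidence-bound algorithm has linear worst-case regret. They also obtained $O(T^{2/3})$ by exploring for a period computed from $T$ and then committing. Vakili and Zhao [3] proved a matching $\Omega(T^{2/3})$ lower bound. Cassel et al. [6] treat general functionals of the empirical reward distribution, including conditional value at risk (CVaR). To our knowledge, the optimal regret exponent at a given confidence level has not been determined for an unknown horizon.

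*3) Unknown Horizons and Limited Switching:* For additive rewards, doubling tricks remove knowledge of $T$ at a constant factor in expected regret [7]. The closest earlier separation is due to Salomon and Audibert [8], who show that horizon-free policies have heavier regret tails in ordinary bandits. Here the exponent itself changes at a constant confidence level. Staircases of exponents are known when batches [9] or switches [10] are limited, whereas our policies face no such limit. Our algorithms use UCB1 [11], successive elimination [12], and the random phase familiar from online search [13].

### B. Our Contributions

Let $J$ be the number of effective choices, defined in (4) below. It is the number of quality levels or twice that number. Let $\mathrm{Out}(\beta)$ be the optimal asymptotic worst-case probability that a session's regret exceeds $T^\beta$ when $T$ is unknown.

1) For $J=2$ we determine $\mathrm{Out}(\beta)$ at every $\beta\in(2/3,1)$ except its jump points. For $J\ge3$ we determine it up to an exponentially small relative error on the steps $k\ge2J^2$ (Theorem 1).
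2) The upper bounds come from a new algorithm, ***S**couts **A**nd **S**taggered **S**witching* (SASS). It assigns a small random fraction of sessions to explore at full rate and corrects the others in waves.
3) For every system, $\mathrm{Out}(\beta)\le1/\kappa(\beta)$ on $(2/3,1)$, and this is tight as $J\to\infty$ (Theorem 2).
4) Both theorems hold with $J=K$ for the $K$-armed mean-variance and CVaR bandits with rewards in $[0,1]$ (Corollary 2).

Section II gives the model and Section III the algorithms. Section IV proves the main results, Section V treats other risk-averse bandits, and Section VI concludes.

## II. Problem Setting

### A. Quality of Experience

We use the model of [1]. There are $M$ quality levels with utilities $0<q_1<\dots<q_M$ and $N$ delivery portions. Each pair $a=(m,n)$ is an arm, and $K\triangleq MN$. The indicator $Z_a(t)$ that arm $a$ delivers the viewport in slot $t$ is i.i.d. over time with unknown mean $\mu_a$. Any $\mu\in[0,1]^K$ is an admissible *instance*. The server observes only the outcome of the arm it plays.

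If the server plays $(m,n)$ in slot $t$, the perceived quality is $y_t=q_mZ_{mn}(t)$. Let $\bar y_T$ be the average of $y_1,\dots,y_T$. Let $S(T)$ count the changes of quality level between consecutive frames that are both delivered. For fixed $\alpha_R,\alpha_V>0$ and $\alpha_C\ge0$, the QoE of the session is

$$Q(T)\triangleq\alpha_R\sum_{t=1}^Ty_t-\alpha_V\sum_{t=1}^T(y_t-\bar y_T)^2-\alpha_CS(T).\tag{2}$$

Let $\mathrm{QoE}^*(T)$ be the largest value of $\mathbf E[Q(T)]$ over policies that know $\mu$ and $T$. The *session regret* is $\widehat{\mathrm{Reg}}(T)\triangleq\mathrm{QoE}^*(T)-Q(T)$. Its expectation is the regret studied in [1].

### B. Outage Probability

A policy, possibly randomized, is *horizon-free* if it does not depend on $T$. Define

$$\mathrm{Out}(\beta)\triangleq\inf_{\text{horizon-free }\pi}\ \limsup_{T\to\infty}\ \sup_\mu\ \mathbf P\big(\widehat{\mathrm{Reg}}(T)>T^\beta\big).\tag{3}$$

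With $\rho\triangleq\alpha_R/\alpha_V$, the number of effective choices is

$$J\triangleq\begin{cases}2M&\text{if }N\ge2\text{ and }\rho<q_1,\\ M&\text{otherwise.}\end{cases}\tag{4}$$

We assume $J\ge2$ throughout.

The function $\kappa$ in (1) increases continuously from $1$ to $\infty$ on $[2/3,1)$. For real $x\ge1$, let $\beta_x$ solve $\kappa(\beta)=x$, or equivalently $\beta^x=2(1-\beta)$. For integers $k\ge1$, set

$$\delta_k\triangleq\frac{J-1}{kJ+J-1},\qquad \varepsilon_k\triangleq\begin{cases}0&\text{if }J=2,\\ \frac6k\,e^{-k/(3J^2)}&\text{if }J\ge3.\end{cases}\tag{5}$$

Call $k$ *admissible* if $J=2$ or $k\ge2J^2$. The constants $c,C>0$ may depend on the system and on algorithm parameters, but not on $T$ or $\mu$. All $o(1)$ terms are uniform in $\mu$.

### C. Regret Decomposition

Arm $a=(m,n)$ has mean quality $x_a=q_m\mu_a$ and *value* $w_a=f_m(\mu_a)$, where

$$f_m(\mu)\triangleq\alpha_Rq_m\mu-\alpha_Vq_m^2\mu(1-\mu).$$

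Let $w^*=\max_aw_a$ and $\Delta_a=w^*-w_a$. Let $H_a(T)$ count the plays of $a$ in the first $T$ slots, and define

$$G(T)\triangleq\sum_aH_a(T)\Delta_a+\frac{\alpha_V}{T}\sum_{a<b}H_a(T)H_b(T)(x_a-x_b)^2.\tag{6}$$

The following is a two-sided form of the pseudo-regret decomposition in [2].

**Lemma 1.** *Under any policy, $\mathbf E\big|\widehat{\mathrm{Reg}}(T)-G(T)-\alpha_CS(T)\big|\le C\sqrt T$.*

*Proof.* We have

$$Q(T)+\alpha_CS(T)=\alpha_R\sum_t y_t-\alpha_V\sum_t y_t^2+\frac{\alpha_V}{T}\Big(\sum_t y_t\Big)^2,$$

which is $C$-Lipschitz in $\sum y_t$ and $\sum y_t^2$. These sums differ from $\sum_aH_a(T)x_a$ and $\sum_{(m,n)}H_{mn}(T)q_m^2\mu_{mn}$ by martingales with bounded increments. Substituting the latter sums gives $Tw^*-G(T)$, with expected absolute error at most $C\sqrt T$.

Both $G$ and $S$ are nonnegative, and both vanish when a best arm is played throughout. Hence $|\mathrm{QoE}^*(T)-Tw^*|\le C\sqrt T$, and the claim follows. □

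## III. Algorithm Design

### A. Modes

We first reduce the $K$ arms to $J$ *modes*. Mode $(m,+)$ fixes quality $m$ and runs its own copy of UCB1 over the portions. Its *target* is an arm of level $m$ with the largest $\mu_{mn}$. When $J=2M$, we add modes $(m,-)$ that run UCB1 on $1-Z$ and target the smallest $\mu_{mn}$. These are needed because a very risk-averse score can prefer steady failure. The value $w_j$ and gap $\Delta_j$ of a mode are those of its target.

Some mode has zero gap. Indeed, $f_m$ is convex, so the best arm of level $m$ has the largest or smallest $\mu_{mn}$. This settles the cases $N=1$ and $J=2M$. Otherwise $\rho\ge q_1$, so $f_1\ge0$. If the smallest $\mu_{mn}$ is strictly better than the largest, convexity bounds its value by $f_m(0)=0$. Mode $(1,+)$ is then at least as good.

We group slots into *steps* of $K$ slots. A step is either an *exploration round*, which plays every arm once, or an *exploitation step*, which follows one mode. We may assume that the exploration rounds and the individual modes read from independent, pre-sampled tables of outcomes.

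### B. Elimination

Fix $\eta\in(0,1)$. After $i$ exploration rounds, estimate $w_j$ by applying $f_m$ to the largest or smallest empirical mean at level $m$, as appropriate. Call the estimate $\widehat w_j(i)$. By Hoeffding's inequality, with probability at least $1-\eta$,

$$|\widehat w_j(i)-w_j|\le r(i)\triangleq(\alpha_Rq_M+\alpha_Vq_M^2)\sqrt{\frac{\ln(4Ki^2/\eta)}{2i}}\quad\text{for all }i,j.\tag{7}$$

In round $i\ge3$, a surviving mode is eliminated if its estimate is more than $2r(i)$ below that of another survivor. Let $n_j\le\infty$ be the round in which mode $j$ is eliminated. The $n_j$ depend only on the exploration table, and at least one is infinite. On the event (7), a best mode always survives, so

$$n_j>i\ge3\quad\Longrightarrow\quad\Delta_j\le4r(i).\tag{8}$$

Elimination does not trigger an immediate switch. The schedule below decides when to act on it.

### C. Scouts and Staggered Switching

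Fix an admissible $k$, and put $\gamma=\beta_k$ and $\delta=(1+\varepsilon_k)\delta_k$. At any time a session is either a *scout* or a *settler* on one mode. A scout explores in every step. A settler explores in step $t$ if it has completed fewer than $t^\gamma$ rounds, and otherwise exploits its mode.

We measure time by the clock

$$v(t)\triangleq\frac{\ln\ln t}{\ln(1/\gamma)},\qquad\text{so that}\qquad v(t^\gamma)=v(t)-1.$$

Mode $j$ *dies* at clock time $s_j=v(n_j)$. At clock time $v$, a scout knows all deaths up to $v$, and a settler knows all deaths up to $v-1$. Call mode $j$ *publicly dead* at $v$ if $s_j\le v-1$, and *publicly alive* otherwise. Let $s^-$ be the first death time, and let $s^+\ge s^-$ be the time from which only one mode survives. Either may be infinite.

We describe the randomization through *masses*, meaning probabilities conditional on the exploration table. Initially the scouts have mass $\delta$ and each mode has mass $(1-\delta)/J$.

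The operation $\mathrm{Move}(z)$ takes mass $z$ from the publicly dead modes, or all their mass if that is less. It takes mass in order of death, with ties broken by index, and spreads it evenly over the publicly alive modes.

Define

$$\sigma\triangleq(k+1)\delta-1+\frac{1-\delta}{J}=\Big(1-\frac1J\Big)\varepsilon_k,\tag{9}$$

$$z_0=0,\qquad z_i=\min\Big\{\delta,\ \frac\sigma2\Big(1+\frac1{2J}\Big)^{i-1}\Big\}\quad(i\ge1).$$

SASS applies four rules.

- **(S1)** At each time $s^-+i<s^++1$ with $i\ge1$, apply $\mathrm{Move}(z_{i-1})$.
- **(S2)** At each time $s^-+i<s^+$ with $i\ge1$, turn scouts of mass $z_i-z_{i-1}$ into settlers, spread evenly over the publicly alive modes. Let $i^*$ be the number of such times.
- **(S3)** At time $s^+$, the remaining scouts settle on the surviving mode.
- **(S4)** At time $s^++1$, apply $\mathrm{Move}(\delta-z_{i^*})$. At times $s^++2,s^++3,\dots$, apply $\mathrm{Move}(\delta)$.

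When a rule takes a fraction $p$ of the mass in some state, a session in that state leaves with probability $p$. Operations with clock times in $(v(t-1),v(t)]$ are executed in order after step $t$.

Each session has the information it needs. Whether (S1) or (S4) applies at $v$ depends only on deaths up to $v-1$. So do the masses on publicly dead modes, because (S3) and any use of (S2) at time $v$ add mass only to publicly alive modes. Rules (S2) and (S3) are executed by scouts.

For $J=2$ we have $s^-=s^+$, and the schedule is simple. The scouts have mass $1/(2k+1)$ and settle as soon as they identify the better mode. The worse mode has mass $k/(2k+1)$ and is emptied in $k$ equal waves.

For $J\ge3$, early deaths must be handled while scouts are still needed to detect the last one. Rules (S1) and (S2) reinvest the small slack $\sigma$. Each correction adds mass to the eventual winner, which allows more scouts to be released.

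### D. Randomly Phased Restarts

Our second policy needs no condition on $J$. Fix a real $x>1$ and use the clock with $\gamma=\beta_x$. Draw $\xi$ uniformly from $[0,1)$ and define $\tau_i$ by $v(\tau_i)=(i+\xi)x$ for $i\ge0$.

The steps in $(\tau_i/2,\tau_i]$ are exploration rounds, after which the policy adopts the mode with the best estimate. All other steps exploit the current mode, which is initially arbitrary.

## IV. Quality of Experience Outage Guarantees

### A. Upper Bounds

We begin by bounding the regret of a session that mostly follows one mode.

**Lemma 2.** *Under either policy, there is a random variable $W\ge0$ with $\mathbf E[W]\le C\sqrt{T\ln T}$ and the following property. If all but at most $L$ of the first $T$ slots exploit mode $j$, then*

$$\widehat{\mathrm{Reg}}(T)\le T\Delta_j+CL+W.$$

*Proof.* Let $b$ be the target of $j$. A variance is at most the second moment about any point, so

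$$G(T)\le\sum_aH_a(T)\big(\Delta_a+\alpha_V(x_a-x_b)^2\big).$$

A slot in which mode $j$ plays $a$ contributes at most $\Delta_j+C|\mu_a-\mu_b|$. Any other slot contributes at most $C$. Also $S(T)\le2L$, since a mode never changes quality.

In $T$ plays, UCB1 selects an arm with mean gap $g>0$ at most $8g^{-2}\ln T+1+\pi^2/3$ times in expectation [11]. The sum of $|\mu_a-\mu_b|$ over a mode's first $T$ plays therefore has expectation $O(\sqrt{T\ln T})$. Let $W$ be $C$ times the total of these sums over all modes, plus the absolute error in Lemma 1. □

If $T$ is known, one can explore for $T^{2/3}$ rounds and commit, as in [2]. The same argument then gives vanishing outage probability for every $\beta>2/3$.

Next we analyze the schedule. Call a session *busy* at $v$ if it is still a scout after time $v-1$, or if it is moved during $(v-1,v]$.

**Lemma 3.** *For admissible $k$ and any death times, SASS has two properties.*

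*(i) At every time $v$, the busy mass is at most $\delta$.*

*(ii) Mode $j$ has zero mass from time $s_j+k$ onward.*

*Proof.* (i) There are four ranges of $v$.

- If $v<s^-+1$, only the scouts are busy.
- If $s^-+1\le v<s^++1$, exactly one time $s^-+i$ lies in $(v-1,v]$. The scouts remaining after $v-1$ have mass $\delta-z_{i-1}$, and the moved mass is at most $z_{i-1}$.
- If $s^++1\le v<s^++2$, no scouts remain. The window contains $\mathrm{Move}(\delta-z_{i^*})$ and at most one move from (S1), of size at most $z_{i^*}$.
- If $v\ge s^++2$, the window contains a single $\mathrm{Move}(\delta)$.

(ii) A publicly alive mode never loses mass, and a publicly dead mode never gains any. Apart from the mass added by (S3), all publicly alive modes have equal mass, which is at least $(1-\delta)/J$.

For $J\ge3$ we need one parameter estimate. Since $k\ge2J^2$, we have $\varepsilon_k\le1/J$ and $(1-1/J)(k+1)\le k$. Hence $(1+\varepsilon_k)(1-1/J)(k+1)\le k+1-1/J$. This says that $\delta\le1/(k+1)$, so

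$$(1-\delta)/\delta\ge k\ge2J^2.\tag{10}$$

*Case 1: $s_j=s^+<\infty$.* Let $u$ be the mass on the surviving mode just before time $s^++1$, not counting (S3). We claim that

$$u\ge\frac{1-\delta}{J}-\sigma+2z_{i^*}.\tag{11}$$

This is immediate if $i^*=0$, which includes $J=2$. So let $i^*\ge1$.

Suppose first that every move in (S1) used its full size. These sizes are $z_0,\dots,z_{i^*}$, so $u\ge(1-\delta)/J+\sum_{i\le i^*}z_i/J$. The bounds $2z_1\le\sigma$ and $2z_{i+1}\le2z_i+z_i/J$ for $i\ge1$ give $2z_{i^*}\le\sigma+\sum_{i<i^*}z_i/J$. This proves (11).

Otherwise, some move in (S1) emptied all publicly dead modes. Mass at least $1-\delta$ was then spread evenly over at most $J-1$ modes. By (10),

$$u\ge\frac{1-\delta}{J-1}\ge\frac{1-\delta}{J}+2\delta,$$

and (11) holds again.

By (9) and (11), the mass on dead modes just before $s^++1$ is

$$1-u-(\delta-z_{i^*})\le k\delta-z_{i^*}.$$

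The right side is the total size of the moves at times $s^++1,\dots,s^++k$.

*Case 2: $s_j<s^+$.* Here $J\ge3$, and at least two modes outlive $j$. Just before $s_j+1$, the modes that die by time $s_j$ therefore have total mass at most $1-2(1-\delta)/J$. From then on they gain nothing and have priority in every move.

Let $\ell=\lfloor k/J\rfloor-2\ge1$. We have $\sigma/2\ge\varepsilon_k/3$, $(1+\frac1{2J})^{-4}\ge\frac12$ and $\ln(1+\frac1{2J})\ge\frac1{3J}$. Since $\ell-1\ge k/J-4$,

$$\frac\sigma2\Big(1+\frac1{2J}\Big)^{\ell-1}\ge\frac{\varepsilon_k}{6}\,e^{k/(3J^2)}=\frac1k\ge\delta.$$

Thus $z_i=\delta$ for all $i\ge\ell$.

Consider the intervals $(s_j+i-1,s_j+i]$ for $i=\ell+1,\dots,k$. An interval that ends before $s^++1$ contains a $\mathrm{Move}(\delta)$ from (S1). One that ends at or after $s^++2$ contains a $\mathrm{Move}(\delta)$ from (S4). At most one interval is of neither kind. The available moves therefore have total size at least

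$$(k-\ell-1)\delta\ \ge\ (k+1)\delta-\frac{k\delta}{J}\ \ge\ 1-\frac{2(1-\delta)}{J},$$

by $\sigma\ge0$ and (10). This empties mode $j$ by time $s_j+k$. □

**Lemma 4.** *(i) For admissible $k$, SASS satisfies*

$$\mathbf P\big(\widehat{\mathrm{Reg}}(T)>CT^{\beta_k}\sqrt{\ln T}\big)\le(1+\varepsilon_k)\delta_k+\eta+o(1).$$

*(ii) For $x>1$, randomly phased restarts satisfy*

$$\mathbf P\big(\widehat{\mathrm{Reg}}(T)>CT^{\beta_x}\sqrt{\ln T}\big)\le1/x+o(1).$$

*Proof.* Let $t=\lfloor T/K\rfloor$. In both cases $\gamma\ge2/3$, so $W\le T^\gamma$ with probability $1-o(1)$.

(i) By Lemma 3(i), with probability at least $1-\delta-\eta$, the event (7) holds and the session is not busy at $v(t)$. It is then a settler on one mode $j$ in steps $\lceil t^\gamma\rceil+1,\dots,t$. At most $\lceil t^\gamma\rceil$ of these steps explore, so Lemma 2 applies with $L\le CT^\gamma$.

Lemma 3(ii) gives $s_j+k>v(t)$, that is, $n_j>t^{\gamma^k}$. By (8) and $\gamma^k=2(1-\gamma)$,

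$$T\Delta_j\le CT^{1-\gamma^k/2}\sqrt{\ln T}=CT^\gamma\sqrt{\ln T}.$$

(ii) Some $\tau_i$ lies in $(t^\gamma,2t]$ with probability at most $(v(2t)-v(t)+1)/x=1/x+o(1)$. Otherwise, for large $t$, there is an $i$ with $\tau_i\le t^\gamma$ and $\tau_{i+1}>2t$. Then $\tau_i=\tau_{i+1}^{\gamma^x}\ge t^{\gamma^x}$, and all steps in $(\tau_i,t]$ exploit one mode $j$.

Conditional on $\xi$, Hoeffding's inequality gives $\Delta_j\le C\sqrt{\ln T/\tau_i}$ with probability $1-o(1)$. Apply Lemma 2 and $\gamma^x=2(1-\gamma)$. □

### B. Lower Bounds

The hard instances have $J$ nearly tied arms with distinct mean qualities.

**Lemma 5.** *There are $J$ arms, called contenders, and a number $w_0$ such that every sufficiently small $h\in\mathbb R^J$ gives an instance with independent arms and the following properties.*

*(i) Contender $a$ has value $w_0+h_a$, and its law depends only on $h_a$. Changing $h_a$ to $h_a'$ gives Kullback–Leibler divergence at most $C(h_a-h_a')^2$ per sample. The other arms have fixed laws and gaps at least $c$.*

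*(ii) Let $A(T)$ be the contender played most often in the first $T$ slots, with ties broken by index. Then*

$$G(T)\ge\sum_aH_a(T)\Delta_a\qquad\text{and}\qquad G(T)\ge c\,\big(T-H_{A(T)}(T)\big).$$

*Proof.* An arm of level $m$ with mean quality $x$ has value $\alpha_Vx(x+\rho-q_m)$. We set this equal to $w_0$.

If $J=M$, take $0<w_0<\alpha_Rq_1$. Each level has a simple root $x\in(0,q_m)$, which we assign to one arm. All other arms get $\mu_a=0$.

If $J=2M$, take $-\alpha_V(q_1-\rho)^2/4<w_0<0$. Each level has two simple roots in $(0,q_m-\rho)$, which we assign to two arms. All other arms get the minimizing mean $x=(q_m-\rho)/2$.

Since $w_0\ne0$, a root determines $q_m$, so the $J$ means are distinct. The inverse function theorem now gives (i), because the contenders' success probabilities stay away from $0$ and $1$.

The first inequality in (ii) is immediate from (6). For the second, let $T'$ count all plays of contenders and write $H=H_{A(T)}(T)$. Over contenders, $\sum_{a<b}H_aH_b\ge T'(T'-H)/2$. Hence

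$$G(T)\ge c(T-T')+c\,T'(T'-H)/T.$$

Finally, $T-H\le2(T-T')+T'(T'-H)/T$. □

For the next two proofs, fix $\beta\in(2/3,1)$ and a horizon-free policy. Let $\delta$ now denote the value of the $\limsup$ in (3) for this policy. Call horizon $T$ *good* if $G(T)\le2T^\beta$. By Lemma 1 and Markov's inequality, $T$ is good with probability at least $1-\delta-o(1)$ on every instance. On the instances of Lemma 5, there is a constant $B$ such that, for large $T$,

$$T\text{ is good}\quad\Longrightarrow\quad T-H_{A(T)}(T)\le BT^\beta\ \text{ and }\ \Delta_{A(T)}\le4T^{\beta-1}.\tag{12}$$

**Lemma 6.** *If $k\ge1$ and $2/3<\beta<\beta_{k+1}$, then $\mathrm{Out}(\beta)\ge\delta_k$.*

*Proof.* Let $T_0\to\infty$, and set

$$\epsilon=\frac{T_0^{-\beta/2}}{\ln T_0},\qquad T_i=\Big\lfloor\Big(\frac{T_{i-1}}{3B}\Big)^{1/\beta}\Big\rfloor\quad(i\ge1).$$

Let $\mathbf P_0$ correspond to $h=0$. Let $\mathbf P_a$ correspond to raising only contender $a$ by $\epsilon$. Define $E_a=\{H_a(T_0)\le BT_0^\beta\}$.

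If $T_0$ is good, then $E_a$ holds for at least $J-1$ contenders. So some contender $a$ has

$$\mathbf P_0(E_a)\ge(1-1/J)(1-\delta)-o(1).$$

The event $E_a$ is determined by the first $\lfloor BT_0^\beta\rfloor$ samples of $a$, the samples of the other arms, and the policy's randomness. By Pinsker's inequality,

$$|\mathbf P_a(E_a)-\mathbf P_0(E_a)|\le C\epsilon T_0^{\beta/2}=o(1).$$

Now work under $\mathbf P_a$ and suppose that $T_1,\dots,T_k$ are all good. We have $T_k\ge cT_0^{\beta^{-k}}$. The assumption $\beta<\beta_{k+1}$ means that $(1-\beta)\beta^{-k}>\beta/2$. Thus $4T_k^{\beta-1}<\epsilon$ for large $T_0$, and (12) forces $A(T_k)=a$.

Since $BT_i^\beta\le T_{i-1}/3$, (12) also shows that $A(T_i)$ was played in at least two thirds of the first $T_{i-1}$ slots. In particular $A(T_{i-1})=A(T_i)$. Going backward gives $H_a(T_0)\ge2T_0/3$, which excludes $E_a$.

Therefore $\mathbf P_a(E_a)\le k\delta+o(1)$. Combining the bounds gives $(1-1/J)(1-\delta)\le k\delta$, which is $\delta\ge\delta_k$. □

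With many contenders, the instance can force a long sequence of corrections.

**Lemma 7.** *Let $d\ge2$ be an integer and let $J\ge d^{3d^2}$. Then $\mathrm{Out}(\beta)\ge1/\kappa(\beta)-4/d$ for all $\beta\in(2/3,1)$.*

*Proof.* Put $n=d^2$, $D=d^3$ and $p=\lfloor d\kappa(\beta)\rfloor+1$. Let $t\to\infty$, and set

$$T_i=\big\lceil t^{\beta^{-i/d}}\big\rceil,\qquad\epsilon_i=\frac{T_i^{-1/2}}{\ln t}\qquad(0\le i\le n).$$

Fix a set $U_0$ of $D^n$ contenders. For $i=1,\dots,n$, let $U_i$ be a uniformly random subset of $U_{i-1}$ of size $D^{n-i}$. Take $h_a=\sum_{i=1}^n\epsilon_i\mathbb 1\{a\in U_i\}$. Every arm outside $U_i$ has gap at least $\epsilon_i$.

Deleting the terms $i,\dots,n$ from $h$ changes the law of the first $T_i$ slots by $O(\epsilon_i\sqrt{T_i})=o(1)$ in total variation. After the deletion, $A(T_i)$ is independent of $U_i$ given $U_0,\dots,U_{i-1}$. Hence $\mathbf P(A(T_i)\in U_i)\le1/D+o(1)$. With probability at least $1-n/D-o(1)$, therefore,

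$$A(T_i)\notin U_i\quad\text{for all }i=1,\dots,n.\tag{13}$$

Assume (13), and split $A(T_1),\dots,A(T_n)$ into maximal constant runs. Suppose $l\ge d$ and $T_l$ is good. We bound the position of $l$ in its run.

- Since $T_l^\beta=o(T_{l-d+1})$, (12) gives $A(T_{l-d+1})=\dots=A(T_l)$. So the position is at least $d$.
- Since $(1-\beta)\beta^{-p/d}>1/2$, we have $4T_l^{\beta-1}<\epsilon_i$ whenever $1\le i\le l-p$. Then $A(T_l)\in U_i$ by (12), and $A(T_l)\ne A(T_i)$ by (13). So the position is at most $p$.

Such indices make up at most a fraction $1-(d-1)/p$ of each run. Taking expectations and letting $t\to\infty$ gives

$$(n-d+1)(1-\delta)\le n\Big(1-\frac{d-1}{p}\Big)+\frac{n^2}{D}.$$

Thus $\delta\ge(d-1)/p-2/d$. Since $p\le(d+1)\kappa(\beta)$ and $\kappa(\beta)\ge1$, this is at least $1/\kappa(\beta)-4/d$. □

### C. Main Results

**Theorem 1.** *Let $J\ge2$, $k\ge1$ and $\beta_k<\beta<\beta_{k+1}$. Then*

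$$\mathrm{Out}(\beta)\ge\frac{J-1}{kJ+J-1}.$$

*If $J=2$, equality holds, so $\mathrm{Out}(\beta)=1/(2k+1)$. If $J\ge3$ and $k\ge2J^2$, then*

$$\mathrm{Out}(\beta)\le\Big(1+\frac6k\,e^{-k/(3J^2)}\Big)\frac{J-1}{kJ+J-1}.$$

*Proof.* Combine Lemma 6 with Lemma 4(i), and let $\eta\downarrow0$. □

**Theorem 2.** *For every system and every $\beta\in(2/3,1)$,*

$$\mathrm{Out}(\beta)\le\frac{\ln\beta}{\ln(2-2\beta)}.$$

*The difference between the two sides tends to zero as $J\to\infty$, uniformly in $\beta$ and the other system parameters.*

*Proof.* Let $x\uparrow\kappa(\beta)$ in Lemma 4(ii), and apply Lemma 7. □

The best exponent at confidence $1-\delta$ is $\beta^*(\delta)\triangleq\inf\{\beta\in(2/3,1):\mathrm{Out}(\beta)<\delta\}$.

**Corollary 1.** *For admissible $k\ge2$, we have $\beta^*(\delta)=\beta_k$ whenever $(1+\varepsilon_k)\delta_k<\delta\le\delta_{k-1}$. This range is all of $(\delta_k,\delta_{k-1}]$ when $J=2$, and omits at most a fraction $6e^{-k/(3J^2)}$ of it otherwise. For every fixed system, as $\delta\to0$,*

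$$1-\beta^*(\delta)\sim\frac{J}{J-1}\,\delta\ln\frac1\delta.$$

*Proof.* Lemma 4(i) handles $\beta>\beta_k$, and Lemma 6 with $k-1$ handles $\beta<\beta_k$. The omitted fraction is at most $k\varepsilon_k$, because $\delta_{k-1}-\delta_k\ge\delta_k/k$.

For large $k$, every $\delta\in(\delta_k,\delta_{k-1}]$ therefore has $\beta_k\le\beta^*(\delta)\le\beta_{k+1}$. Finally, $k\sim(1-1/J)/\delta$, and (1) gives $1-\beta_k\sim(\ln k)/k$. □

**Remark 1 (interpretation of the bounds).** For $J=2$, the corners of the staircase include the following.

| $k$ | 1 | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| Outage probability | 1/3 | 1/5 | 1/7 | 1/11 | 1/21 | 1/101 |
| Exponent $\beta_k$ | 2/3 | $\sqrt3-1$ | 0.771 | 0.817 | 0.872 | 0.954 |

An exponent just above $2/3$ can be promised to only two thirds of sessions. The best exponent is about $0.872$ for 95% of sessions and about $0.954$ for 99%.

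By Lemma 1 and Markov's inequality, Theorem 1 also excludes worst-case expected regret $O(T^\beta)$ with $\beta<1$ for every horizon-free policy. So the $\widetilde O(T^{2/3})$ bound in [1, Remark 1] cannot be extended to all instances.

**Remark 2 (richer feedback).** The hard instances can be realized with every portion covering the viewport. Observing coverage and transmission separately, as proposed in [1], therefore changes neither theorem.

Even observing every arm in every slot leaves an outage probability of at least $(1-1/J)/(k+1)$ for $2/3<\beta<\beta_{k+1}$. To see this, repeat the proof of Lemma 6 with $\epsilon=T_0^{-1/2}/\ln T_0$, the events $E_a=\{A(T_0)\ne a\}$, and the horizons $T_1,\dots,T_{k+1}$. Some $a$ has $\mathbf P_0(E_a)\ge1-1/J$, and $\mathbf P_a(E_a)\le(k+1)\delta+o(1)$.

## V. Other Risk-Averse Bandits

Consider $K\ge2$ arms with arbitrary i.i.d. rewards in $[0,1]$. The mean-variance score of [2], [3] is (2) with $\alpha_C=0$. The CVaR score of [6], at level $\alpha\in(0,1)$, is $T\cdot\mathrm{CVaR}_\alpha(\widehat F_T)$. Here $\widehat F_T$ is the empirical distribution function of the rewards, and

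$$\mathrm{CVaR}_\alpha(F)=\max_{z\in[0,1]}\phi_F(z),\qquad\phi_F(z)=z-\frac1\alpha\int_0^zF(y)\,dy.$$

Define session regret and outage as before, with the supremum in (3) taken over all reward distributions.

**Corollary 2.** *For both scores, Theorems 1 and 2 and Corollary 1 hold with $J=K$.*

*Proof.* Let each arm be a mode. The proofs use the score only through Lemmas 1, 2 and 5 and an estimate of the form (7), so we verify these.

For mean-variance, Lemmas 1 and 2 have the same proofs. Hoeffding's inequality for the first two moments gives (7) up to constants. Lemma 5 applies with $M=K$, $N=1$ and $q_m=m/K$.

For CVaR, let arm $a$ have distribution function $F_a$. Put

$$w_a=\mathrm{CVaR}_\alpha(F_a),\qquad \bar F_T=\frac1T\sum_aH_a(T)F_a,\qquad G(T)=T\big(w^*-\mathrm{CVaR}_\alpha(\bar F_T)\big).$$

CVaR is convex in $F$, so $G\ge0$. It is also $1/\alpha$-Lipschitz in $L^1[0,1]$. For each $y$, the process $T(\widehat F_T(y)-\bar F_T(y))$ is a martingale with bounded increments, which gives Lemma 1. The Lipschitz bound gives $G(T)\le T\Delta_a+(T-H_a(T))/\alpha$, and hence Lemma 2. The Dvoretzky–Kiefer–Wolfowitz inequality [14] gives (7) up to constants.

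For Lemma 5, let arm $a$ pay $q_a=a/K$ with probability $\mu_a\in(1-\alpha,1)$ and zero otherwise. Then $w_a=q_a(1-(1-\mu_a)/\alpha)$ is affine in $\mu_a$, so part (i) holds for any $w_0\in(0,q_1)$. The function $\phi_{F_a}$ is piecewise linear with a strict peak at $q_a$, so $\phi_{F_a}(z)\le w_a-c|z-q_a|$. Therefore

$$G(T)\ge\sum_aH_a(T)\Delta_a+c\min_z\sum_aH_a(T)|z-q_a|.$$

The minimum is at least $(T-\max_aH_a(T))/(2K)$, which gives part (ii). □

## VI. Concluding Remarks and Future Work

When consistency is measured over a session of unknown length, the confidence level determines the regret exponent. We found this dependence exactly for two effective choices and in the limit of many. For every other fixed $J$, we found it up to exponentially small errors at high confidence.

Three things remain open. We have not determined $\mathrm{Out}(\beta)$ at the points $\beta_k$. For $J\ge3$ and $k<2J^2$, Theorems 1 and 2 locate it only within a factor of three. Finally, our guarantees are asymptotic in $T$ and assume i.i.d. outcomes, so the behavior of SASS on real traces has yet to be tested.

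## References

[1] J. Steiger, X. Wu, and B. Li, "Learning to wirelessly deliver consistent and high-quality interactive panoramic scenes," in *Proc. WiOpt*, 2025.

[2] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," in *Advances in Neural Information Processing Systems*, vol. 25, 2012.

[3] S. Vakili and Q. Zhao, "Risk-averse multi-armed bandit problems under mean-variance measure," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 6, pp. 1093–1111, 2016.

[4] H. Gupta, J. Chen, B. Li, and R. Srikant, "Online learning-based rate selection for wireless interactive panoramic scene delivery," in *Proc. IEEE INFOCOM*, 2022.

[5] X. Wu, J. Steiger, B. Li, and R. Srikant, "Hybrid feedback-guided optimal learning for wireless interactive panoramic scene delivery," arXiv:2602.07273, 2026.

[6] A. Cassel, S. Mannor, and A. Zeevi, "A general framework for bandit problems beyond cumulative objectives," arXiv:1806.01380, 2018.

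[7] L. Besson and E. Kaufmann, "What doubling tricks can and can't do for multi-armed bandits," arXiv:1803.06971, 2018.

[8] A. Salomon and J.-Y. Audibert, "Robustness of anytime bandit policies," arXiv:1107.4506, 2011.

[9] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, vol. 44, no. 2, pp. 660–681, 2016.

[10] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825, 2019.

[11] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[12] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

[13] M.-Y. Kao, J. H. Reif, and S. R. Tate, "Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem," *Information and Computation*, vol. 131, no. 1, pp. 63–79, 1996.

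[14] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, no. 3, pp. 1269–1283, 1990.
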